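# Sharp Worst-Case Thresholds for Learning Diffusion and Quadratic Energies from JKO Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

JKO-based methods learn a free energy from unpaired samples of snapshots $\rho_0,\dots,\rho_K$, assuming that consecutive snapshots differ by one JKO step of small size $\tau$. We study how accurately this can be done when the initial density on $\mathbb R^D$ is unknown and subject only to moment conditions. For each fixed $K$ we find an explicit threshold $r_K$, with $r_1=2$, $r_2=\sqrt5-1$ and $r_K-1\sim 1/(4K)$. If the energy is a pure entropy, its diffusion coefficient can be located within any factor $r>r_K$ from $O(\tau^{-2})$ samples, in every dimension. For any factor $1<r<r_K$, the worst-case sample complexity is $\tau^{-\Theta(D)}$, provided that $D$ is large and $\tau\le D^{-4}$. In the same regime, a sharp threshold holds for the strength of a quadratic potential or interaction when the diffusion is known and positive. Neither threshold exists for the continuous-time equation that the scheme discretizes. The proofs bound the inverse JKO gap of a mixture by a conditional entropy, and use capacity-achieving codes to build the extremal trajectories.

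## 1 Introduction

In single-cell biology and related fields, a population is often observed only through independent samples taken at a few times. A prominent way to infer its dynamics is to assume that each snapshot is obtained from the previous one by a step of the Jordan–Kinderlehrer–Otto (JKO) scheme (Jordan et al., 1998). One then fits the energy that drives the scheme. This is the model behind `JKOnet` (Bunne et al., 2022), `JKOnet*` (Terpin et al., 2024) and `iJKOnet` (Persiianov et al., 2026).

The aim of this line of work is to learn potential, interaction and diffusion in high dimension. Persiianov et al. (2026) reach dimension 100 with a potential alone. They report that the diffusion coefficient is not recovered, and suggest entropy estimation as the cause. They also find that unpaired data are much harder than paired data. This leaves open whether a better estimator could make the full model scalable.

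We show that no estimator can do so without further assumptions on the initial density. The obstruction is present when a single scalar is unknown and the JKO model holds exactly. It persists for every fixed number of snapshots and as the step size tends to zero, and its size can be computed exactly.

**Contributions.**

1. **Sharp thresholds.** For a pure entropy, and for a quadratic energy with known positive diffusion, we find the accuracy at which the worst-case sample complexity jumps from $O(\tau^{-2})$ to $\tau^{-\Theta(D)}$. This holds for large $D$ and $\tau\le D^{-4}$ (Theorem 3.1).
2. **Step lengths.** We determine the closure, over all dimensions, of the set of normalized step lengths of the JKO scheme for the entropy. As $\tau\to0$, the same constraints hold in the presence of forces of linear growth (Theorem 3.2).
3. **Indistinguishability.** In the regime of item 1, for quadratic energies with diffusion, every strictly admissible sequence of second moments is imitated by a random JKO trajectory whose samples look Gaussian (Theorem 3.3).

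**Notation.** We work with the set $\mathcal P_2$ of probability measures on $\mathbb R^D$ with finite second moment. We write $\|\rho\|_p=(\int|x|^p\,d\rho)^{1/p}$ and $m(\rho)=\|\rho\|_2^2/D$. The law $\mathcal N(0,vI_D)$ and its density are denoted by $\gamma_v$. The differential entropy is $\mathcal H(\rho)=-\int\rho\log\rho$, equal to $-\infty$ if $\rho$ has no density. The Shannon entropy of a discrete variable is $H$. Total variation distance $\mathrm{TV}$ takes values in $[0,1]$. Constants $C$ may change from line to line and never depend on $D$ or $\tau$.

## 2 Background

**Optimal Transport.** The Wasserstein-2 distance is defined by $d_2^2(\mu,\nu)=\min\mathbb E|X-Y|^2$, where $X\sim\mu$ and $Y\sim\nu$. For an optimal coupling, the laws $\rho^t$ of $(1-t)X+tY$ form a geodesic. If $\mathcal H(\nu)$ is finite, then $E(t)=\exp(\mathcal H(\rho^t)/D)$ satisfies

$$E(t)\ge(1-t)E(0)+tE(1). \tag{1}$$

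This is the dimensional form of displacement convexity (McCann, 1997; Erbar et al., 2015). We also use Talagrand's (1996) inequality $d_2^2(\rho,\gamma_v)\le2v\,\mathrm{KL}(\rho\,\|\,\gamma_v)$.

**The JKO Scheme.** Consider the free energy

$$\mathcal J(\rho)=\int V\,d\rho+\iint W(x-y)\,d\rho(x)\,d\rho(y)-\beta\mathcal H(\rho),$$

where $\beta>0$, $W$ is even, and $V,W$ are $C^1$ with gradients of at most linear growth. A JKO trajectory is a sequence with

$$\rho_k\in\arg\min_{\rho\in\mathcal P_2}\Big\{\mathcal J(\rho)+\frac1{2\tau}d_2^2(\rho_{k-1},\rho)\Big\}.$$

Let $(X,Y)$ be an optimal coupling of $\rho_{k-1}$ and $\rho_k$, and put $F_k=\nabla V+2\nabla W*\rho_k$. For a Lipschitz vector field $\xi$, compare $Y$ with $Y+t\xi(Y)$ and differentiate at $t=0$. This gives the Euler–Lagrange equation

$$\mathbb E\langle\xi(Y),\,Y-X+\tau F_k(Y)\rangle=\tau\beta\,\mathbb E\operatorname{div}\xi(Y). \tag{2}$$

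**The Gaussian Channel.** Fix $P,\sigma>0$. Draw a codebook of

$$M=\Big\lfloor\exp\Big(\frac D2\log(1+P/\sigma^2)-D^{2/3}\Big)\Big\rfloor \tag{3}$$

independent points from $\gamma_P$. Choose one uniformly and add independent isotropic Gaussian noise of variance at most $\sigma^2$. The chosen index can then be decoded with error probability tending to zero as $D\to\infty$, on average over the codebook. This follows from Shannon's (1957) random coding bound, since the information density has variance $O(D)$.

## 3 Thresholds for the Inverse JKO Problem

We state the problem (§3.1), derive the thresholds (§3.2), and give the theorems (§3.3) and their practical consequences (§3.4). Proofs are in Appendix A.

### 3.1 Problem statement

We observe $N$ samples from each snapshot $\rho_0,\dots,\rho_K$ of a JKO trajectory, all independent. The step $\tau$ is known. The initial density is an unknown member of

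$$\mathcal A_D=\big\{\rho_0\text{ with a density}:\ \textstyle\int x\,d\rho_0=0,\quad m(\rho_0)\ge1,\quad\|\rho_0\|_4^4\le4D^2\big\}.$$

The energy belongs to the family

$$\mathcal J_{\alpha,\beta}(\rho)=\frac\alpha2\int|x|^2\,d\rho-\beta\mathcal H(\rho),\qquad\alpha\ge0,\ \beta>0. \tag{4}$$

For centered data, the interaction kernel $W(z)=\alpha|z|^2/4$ generates the same trajectory as the potential $\alpha|x|^2/2$. Thus $\alpha$ can be read as the strength of either. We consider two problems with one unknown scalar each.

- **Diffusion.** Here $\alpha=0$ and $\beta\in[1,2]$ is unknown. Let $N_{\rm diff}(r)$ be the least $N$ for which some estimator satisfies $\hat\beta\le\beta\le r\hat\beta$.
- **Potential.** Here $\beta=1$ and $\alpha\in[0,1]$ is unknown. Let $N_{\rm pot}(\ell)$ be the least $N$ for which some estimator satisfies $\hat\alpha\le\alpha\le\hat\alpha+\ell$.

In both cases the guarantee must hold with probability at least $2/3$, for every value of the parameter and every $\rho_0\in\mathcal A_D$. Estimators are arbitrary and have no computational restrictions.

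### 3.2 Methodology and threshold derivation

Write $m_k=m(\rho_k)$, and define the *profile* $u=(u_1,\dots,u_K)$ of a trajectory by

$$u_k=\frac{d_2(\rho_{k-1},\rho_k)}{\sqrt{\tau\beta D}}.$$

Taking $\xi(y)=y$ in (2) gives

$$\frac{m_k-m_{k-1}}\tau=\beta(2-u_k^2)-\frac2D\int\langle x,F_k\rangle\,d\rho_k. \tag{5}$$

For the family (4), the last term equals $-2\alpha m_k$. Second moments are easy to estimate, so the difficulty lies in the step lengths $u_k$. We will show that their range is

$$\mathcal U_K=\big\{u\in[0,1]^K:\ u_k-u_{k+1}\ge u_ku_{k+1}^2\ \text{ for }1\le k<K\big\}.$$

Let $\mathcal U_K^\circ$ be the open subset on which $u\in(0,1)^K$ and all these inequalities are strict. Define

$$s_0=0,\qquad s_k=\frac{s_{k-1}+\sqrt{s_{k-1}^2+4}}2,\qquad \ell_K=\frac1{2s_K^2},\qquad r_K=\frac1{1-\ell_K}.$$

Then $s_k-1/s_k=s_{k-1}$. For positive entries,$$u_k-u_{k+1}\ge u_ku_{k+1}^2\iff\frac1{u_{k+1}}-u_{k+1}\ge\frac1{u_k}. \tag{6}$$

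By induction, every $u\in\mathcal U_K$ satisfies $u_k\le1/s_k$. Hence the unknown factor $1-u_K^2/2$ in (5) lies between $1/r_K$ and $1$.

| $K$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $r_K$ | $2$ | $\sqrt5-1\approx1.236$ | $1.129$ | $1.087$ |
| $\ell_K$ | $0.5$ | $0.191$ | $0.114$ | $0.080$ |

Since $s_k^2-s_{k-1}^2=2-s_k^{-2}$, both $\ell_K$ and $r_K-1$ are asymptotic to $1/(4K)$.

The main work is to show that no other statistic reduces this uncertainty, even one that uses all the snapshots together. There are three steps.

1. A mixture of JKO steps is almost a JKO step if its components can be decoded. Superposition codes therefore realize every strictly admissible profile.
2. Translated and rotated copies of $K+1$ such trajectories can be averaged so that all snapshots are Gaussian up to an exponentially small error.
3. This average is not itself a JKO trajectory. A mixture of exponentially many randomly drawn copies is very close to one, and samples cannot tell it from the average.

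### 3.3 Theoretical aspects

**Theorem 3.1 (Sharp thresholds).** *Fix $K\ge1$. Let $N^*$ denote $N_{\rm diff}(r)$, respectively $N_{\rm pot}(\ell)$. There is a constant $C$, depending only on $K$ and on $r$, respectively $\ell$, such that the following hold.*

*(i) If $r>r_K$, respectively $\ell>\ell_K$, then $N^*\le C\tau^{-2}$ for all $D\ge1$ and $\tau\le1/C$.*

*(ii) If $1<r<r_K$, respectively $0<\ell<\ell_K$, then for all $D\ge C$ and $\tau\le D^{-4}$,*

$$\tau^{-D/10}\le N^*\le(C/\tau)^{D/2}.$$

*For $K=1$, the bounds on $N_{\rm diff}(r)$ in (ii) hold for all $D\ge5$ and $\tau\le1/C$.*

Two structural results lie behind this theorem. The first applies to general free energies.

**Theorem 3.2 (Admissible step lengths).** *Fix $K\ge1$ and $B\ge1$.*

*(a) Suppose that $|\nabla V(x)|+|\nabla W(x)|\le B(\sqrt D+|x|)$, that $\beta\in[1/B,B]$, and that $m(\rho_0)\le B$. The profile of any JKO trajectory is within $o(1)$ of $\mathcal U_K$ as $\tau\to0$, uniformly in $D,V,W,\beta,\rho_0$. If $V=W=0$, it lies in $\mathcal U_K$ for every $\tau$ and every $\rho_0\in\mathcal P_2$.*

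*(b) Every point of $\mathcal U_K$ is a limit, as $D\to\infty$, of profiles of trajectories with $V=W=0$.*

**Theorem 3.3 (JKO trajectories that look Gaussian).** *Fix $K\ge1$, $\alpha\ge0$, $\beta>0$, $v\in(1,1.1]$, $u\in\mathcal U_K^\circ$ and $\varepsilon>0$. Put*

$$v_k=v+\tau\sum_{i=1}^k\big[\beta(2-u_i^2)-2\alpha v\big],\qquad k=0,\dots,K.$$

*For all sufficiently large $D$ and all $\tau\le D^{-4}$, there is a random finite Gaussian mixture $\rho_0\in\mathcal A_D$ with the following property. Run the JKO scheme for $\mathcal J_{\alpha,\beta}$ from $\rho_0$, and draw $N\le\tau^{-D/10}$ samples from each snapshot. Their joint law, averaged over $\rho_0$, is within total variation $\varepsilon$ of $\bigotimes_{k=0}^K\gamma_{v_k}^{\otimes N}$.*

### 3.4 Practical aspects

**A numerical instance.** The constants above are not explicit, but the effect is present at realistic dimensions and step sizes. Let $D=100$, $K=1$, $\alpha=0$ and $\tau\beta=0.01$. Let $\rho_0$ be the atomic measure uniform on $10^{42}$ independent standard Gaussian points. Then the joint law of $10^{20}$ samples per snapshot is within total variation $0.05$ of that of samples from $\gamma_1$ and $\gamma_{1.01}$ (Appendix A.5). These two Gaussians form an exact JKO step with $\tau\beta=1.01-\sqrt{1.01}\approx0.005$, about half the true value.

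**What linear statistics can certify.** Assume the hypotheses of Theorem 3.2(a), and let $f\in C^2$ satisfy $0\preceq\nabla^2f\preceq I$. Taylor's formula and (2) with $\xi=\nabla f$ give

$$0\le\int\big(\beta\Delta f-\langle F_k,\nabla f\rangle\big)\,d\rho_k-\frac1\tau\int f\,d(\rho_k-\rho_{k-1})\le\big(\ell_k+o(1)\big)\beta D.$$

This constrains general potentials and interactions without estimating a density, an entropy or a transport map.

**What removes the thresholds.** In each of the following settings, second moments give any fixed accuracy in the problems of §3.1 from $O(\tau^{-2})$ samples, for small $\tau$ and in every dimension.

- The snapshots solve the Fokker–Planck equation. Then $\dot m=2\beta-2\alpha m$.
- The samples are paired by the optimal coupling. Then $d_2^2(\rho_{k-1},\rho_k)$ in (5) is an observable expectation.
- In the potential problem, $\beta=0$. Then $m_1=m_0/(1+\tau\alpha)^2$.

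The thresholds therefore come from the combination of an implicit step, diffusion and unpaired data.

## 4 Related Works

### 4.1 Learning energies from snapshots

**JKO-based methods.** `JKOnet` (Bunne et al., 2022) fits predicted snapshots, and `JKOnet*` (Terpin et al., 2024) fits first-order optimality conditions. `iJKOnet` (Persiianov et al., 2026) minimizes the suboptimality of the observed snapshot in the JKO problem. For potential energies, its authors bound the force error by this gap at the population level. The same gap is the main tool in our constructions.

Andrade et al. (2025) prove finite-sample recovery bounds for finite-dimensional classes of potentials, with an entropically regularized transport cost. We treat the unregularized step with diffusion. We know of no earlier sample complexity lower bound for its parameters.

**Continuous-time models.** Guan et al. (2026) and Yu & Li (2026) study when exact marginals identify the drift and diffusion of an SDE. Wei & Lu (2026) learn interacting systems from unlabeled data through the weak form of the evolution equation. In our problems the exact marginals do identify the parameter, by (5). The obstruction is statistical.

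### 4.2 Lower bounds and information theory

**Sample complexity.** Replacing a distribution by a large random sample from it is a standard lower bound device (Arora et al., 2017), as is moment matching (Lepski et al., 1999). The closest results are the lower bounds for estimating Wasserstein distances (Niles-Weed & Rigollet, 2022) and Gaussian-smoothed entropies (Goldfeld et al., 2020). The latter work also uses Gaussian channel codes. These results do not imply ours, because our alternatives must be exact JKO trajectories that are indistinguishable at all $K+1$ times.

**Entropy inequalities and codes.** Theorem 3.2(a) is a discrete analogue of Costa's (1985) concavity of entropy power. Lee (2018) proves related pointwise estimates for the JKO scheme. Superposition coding is due to Cover (1972), and the abrupt changes of estimation error along such codes are studied by Merhav et al. (2010). We use this phenomenon to attain every admissible profile.

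## 5 Discussion

**Contributions.** For the family (4), we have determined the worst-case accuracy achievable with a number of samples polynomial in $D$ and $1/\tau$. A second-moment estimator attains it. No choice of architecture, loss or entropy estimator improves on it uniformly over $\mathcal A_D$.

**Limitations.** The hard initial densities have structure at scale $\sqrt{\tau\beta}$, so smoothness assumptions on $\rho_0$ can exclude them. Sharpness is proved only for the family (4), and on $\mathbb R^D$ rather than on a compact domain. We do not treat accuracy exactly at the threshold, and the exponents $D/10$ and $D/2$ do not match. We do not know whether $\tau$ must decrease with $D$ when $K\ge2$. Our results do not explain the failure that Persiianov et al. (2026) observe in dimension two.

## A Proofs

### A.1 Auxiliary results

For the family (4), measure lengths in units of $\sqrt{\tau\beta}$ and put $a=\tau\alpha$. We call these *reduced units*. The JKO step $\mathsf J_a\mu$ minimizes

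$$\Phi_a(\rho\,|\,\mu)=\frac a2\|\rho\|_2^2-\mathcal H(\rho)+\frac12d_2^2(\mu,\rho).$$

The inverse JKO gap is $G_a(\mu,\rho)=\Phi_a(\rho|\mu)-\Phi_a(\mathsf J_a\mu|\mu)$. By convexity along generalized geodesics, the minimizer exists for every $\mu\in\mathcal P_2$, is unique, and satisfies

$$G_a(\mu,\rho)\ge\tfrac12d_2^2(\rho,\mathsf J_a\mu) \tag{7}$$

(Ambrosio et al., 2008, Theorem 4.1.2 and §§9.2–9.3). Identity (5) becomes

$$(1+2a)\,m(\mathsf J_a\mu)-m(\mu)=2-d_2^2(\mu,\mathsf J_a\mu)/D. \tag{8}$$

**Lemma A.1 (Properties of one step).** *Let $a\ge0$ and $\lambda=1/(1+a)$.*

*(a) $G_a(\mu,\rho)\ge\mathrm{TV}(\rho,\mathsf J_a\mu)^2$.*

*(b) If $h=d_2(\mu,\mu')$, then $G_a(\mu,\rho)\le G_a(\mu',\rho)+h\,[d_2(\mu',\rho)+d_2(\mu,\mathsf J_a\mu)+h]$.*

*(c) $\|\mathsf J_a\mu\|_p\le\|\mu\|_p+\sqrt{D+p}$ for every $p\ge2$.*

*(d) $\mathsf J_a$ commutes with orthogonal maps. Translating $\mu$ by $c$ translates $\mathsf J_a\mu$ by $\lambda c$. If $\sigma\ge1$ and $t=\sigma-1/\sigma$, then $\mathsf J_0\gamma_{t^2}=\gamma_{\sigma^2}$, where $\gamma_0=\delta_0$.*

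*Proof.* (a) Put $\nu=\mathsf J_a\mu$ and $\bar\rho=(\rho+\nu)/2$. Since $d_2^2(\mu,\cdot)$ is convex under mixtures,

$$0\le G_a(\mu,\bar\rho)\le\tfrac12G_a(\mu,\rho)-\tfrac12\mathrm{KL}(\rho\|\bar\rho)-\tfrac12\mathrm{KL}(\nu\|\bar\rho).$$

By Pinsker's inequality, each divergence is at least $\mathrm{TV}(\rho,\nu)^2/2$.

(b) The triangle inequality gives

$$\Phi_a(\rho|\mu)\le\Phi_a(\rho|\mu')+h\,d_2(\mu',\rho)+h^2/2,\qquad \Phi_a(\nu|\mu')\le\Phi_a(\nu|\mu)+h\,d_2(\mu,\nu)+h^2/2.$$

Add these and use $\Phi_a(\nu|\mu')\ge\min\Phi_a(\cdot|\mu')$.

(c) Take $\xi(y)=y\min(|y|,L)^{p-2}$ in (2). Put $Y_L=\min(|Y|,L)$ and $A=\mathbb E|Y|^2Y_L^{p-2}<\infty$. Hölder's inequality gives

$$A\le\mathbb E|X||Y|Y_L^{p-2}+(D+p)\,\mathbb EY_L^{p-2}\le\|\mu\|_pA^{1-1/p}+(D+p)A^{1-2/p}.$$

Hence $A^{1/p}\le\|\mu\|_p+\sqrt{D+p}$. Let $L\to\infty$.

(d) The objective is invariant under orthogonal maps. Translating $\mu$ by $c$ and $\rho$ by $\lambda c$ changes it by a quantity independent of $\rho$, because $a\lambda+\lambda-1=0$. Finally, if $m(\rho)=s^2$, then

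$$\Phi_0(\rho|\gamma_{t^2})/D\ge-\tfrac12\log(2\pi es^2)+\tfrac12(s-t)^2,$$

with equality for $\rho=\gamma_{s^2}$. The right side is minimized at $s=\sigma$. ∎

**Lemma A.2 (The gap of a mixture).** *Let $I$ be a finitely valued label with law $(\pi_i)$. Put $\nu_i=\mathsf J_a\mu_i$, $\mu=\sum_i\pi_i\mu_i$ and $\nu=\sum_i\pi_i\nu_i$. If $Y$ has conditional law $\nu_I$, then*

$$G_a(\mu,\nu)\le H(I\,|\,Y).$$

*Proof.* Given any $\rho$, take an optimal coupling $(X,Y')$ of $\mu$ and $\rho$. Attach to $X$ a label $I'$ with law $(\pi_i)$, so that $X\sim\mu_i$ given $I'=i$. Let $\rho_i$ be the law of $Y'$ given $I'=i$. Then

$$d_2^2(\mu,\rho)\ge\sum_i\pi_id_2^2(\mu_i,\rho_i),\qquad\mathcal H(\rho)\le\sum_i\pi_i\mathcal H(\rho_i)+H(I).$$

Therefore $\min\Phi_a(\cdot|\mu)\ge\sum_i\pi_i\Phi_a(\nu_i|\mu_i)-H(I)$. On the other hand,

$$d_2^2(\mu,\nu)\le\sum_i\pi_id_2^2(\mu_i,\nu_i),\qquad\mathcal H(\nu)=\sum_i\pi_i\mathcal H(\nu_i)+H(I)-H(I|Y).$$

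So $\Phi_a(\nu|\mu)$ exceeds this lower bound by at most $H(I|Y)$. ∎

### A.2 Step lengths

*Proof of Theorem 3.2(a).* We use the original units. By (5) and the growth assumption, $m_k\le m_{k-1}+C\tau(1+m_k)$. So $m_k\le C$ for all $k\le K$ when $\tau$ is small.

Let $\rho^t$ be the geodesic from $\rho_k$ to $\rho_{k+1}$. Then $m(\rho^t)\le C$, so the force has $L^2(\rho^t)$ norm at most $C\sqrt D$. The sum of the potential and interaction energies of $\rho^t$, divided by $\beta D$, is thus Lipschitz in $t$ with constant $\epsilon u_{k+1}$, where $\epsilon=C\sqrt\tau$. If $V=W=0$, we may take $\epsilon=0$ with no restriction on $\tau$ or $\rho_0$.

Compare $\rho^t$ with the minimizer $\rho_{k+1}$ of step $k+1$. With $E$ as in (1),

$$\log\frac{E(t)}{E(1)}\le\frac{t^2-1}2u_{k+1}^2+(1-t)\epsilon u_{k+1}.$$

Insert (1), divide by $1-t$, and let $t\uparrow1$. For every $k\ge0$ this gives

$$0\le E(0)/E(1)\le1-(u_{k+1}-\epsilon)u_{k+1}. \tag{9}$$

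In particular $u_{k+1}\le1+\epsilon$.

For $k\ge1$, also compare $\rho^t$ with the minimizer $\rho_k$ of step $k$. By the triangle inequality,

$$\log\frac{E(t)}{E(0)}\le\frac{(u_k+tu_{k+1})^2-u_k^2}2+t\epsilon u_{k+1}.$$

Insert (1), divide by $t$, and let $t\downarrow0$. Then $E(1)/E(0)\le1+(u_k+\epsilon)u_{k+1}$. Multiplying by (9) and dividing by $u_{k+1}$ yields

$$u_k-u_{k+1}+2\epsilon\ge(u_k+\epsilon)(u_{k+1}-\epsilon)u_{k+1}.$$

This also holds when $u_{k+1}=0$. At $\epsilon=0$, these inequalities and the bounds $0\le u_k\le1+\epsilon$ define $\mathcal U_K$. The claim follows by compactness. ∎

**Lemma A.3 (Codes realize every interior profile).** *Let $u\in\mathcal U_K^\circ$. There are a constant $B$ and, for each large $D$, a finite Gaussian mixture $\zeta_0$ on $\mathbb R^D$ such that*

$$\|\zeta_0\|_p\le B\sqrt{D+p}\qquad\text{for all }p\ge2. \tag{10}$$

*Moreover, $\zeta_k=\mathsf J_a^k\zeta_0$ satisfies $m(\zeta_k)-m(\zeta_{k-1})\to2-u_k^2$ for $1\le k\le K$, as $D\to\infty$ and $a\to0$ jointly.*

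*Proof.* Put $\sigma_k=1/u_k$ and $t_k=\sigma_k-1/\sigma_k>0$. By (6), $P_k=t_{k+1}^2-\sigma_k^2$ is positive for $1\le k<K$. For each such $k$, draw an independent codebook of size $M_k$ as in (3), with parameters $P_k$ and $\sigma_k$.

Let $I_k$ be independent uniform indices, let $A_k$ be the corresponding codewords, and let $Z\sim\gamma_1$ be independent of everything else. Conditionally on the codebooks, define

$$\mu_k=\operatorname{Law}\Big(t_kZ+\sum_{l=k}^{K-1}A_l\Big),\qquad \nu_k=\operatorname{Law}\Big(\sigma_kZ+\sum_{l=k}^{K-1}A_l\Big).$$

*Step 1: $\nu_k$ is almost the JKO step from $\mu_k$.* Given a sample of $\nu_k$, decode $I_{K-1},I_{K-2},\dots,I_k$ in this order, subtracting each codeword once it is decoded. The noise at level $l$ is $\sigma_kZ+A_k+\dots+A_{l-1}$. It is independent of the $l$-th codebook. Averaged over the other codebooks, it is Gaussian with variance

$$\sigma_k^2+P_k+\dots+P_{l-1}\le\sigma_l^2,$$

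because $\sigma_i^2+P_i=t_{i+1}^2\le\sigma_{i+1}^2$. By a union bound over levels, the average decoding error tends to zero. Fano's inequality and Lemmas A.1(d) and A.2 give $\mathbb E\,G_0(\mu_k,\nu_k)=o(D)$.

*Step 2: $\nu_k$ is close to $\mu_{k+1}$.* Let $Y=\sigma_kZ+A_k$. Given the codebook,

$$\mathcal H(\operatorname{Law}Y)=\frac D2\log(2\pi e\sigma_k^2)+\log M_k-H(I_k|Y).$$

By (3) and Fano's inequality, its expectation is $\frac D2\log(2\pi et_{k+1}^2)-o(D)$. Averaged over the codebook, $\mathbb E|Y|^2=Dt_{k+1}^2$. Hence $\mathbb E\,\mathrm{KL}(\operatorname{Law}Y\|\gamma_{t_{k+1}^2})=o(D)$. Convolution does not increase $d_2$, so Talagrand's inequality gives $\mathbb E\,d_2^2(\nu_k,\mu_{k+1})=o(D)$.

*Step 3: the exact trajectory.* There are $e^{O(D)}$ codewords. For a large constant $C$, they all have norm at most $C\sqrt D$ with probability tending to one. By Markov's inequality, we can fix codebooks for which this holds and the quantities in Steps 1 and 2 are $o(D)$.

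Set $\zeta_0=\mu_1$. It satisfies (10), since $\|\gamma_1\|_p\le\sqrt{D+p}$. By construction and by (8), $m(\mu_k)$, $m(\nu_k)$ and $m(\zeta_k)$ are bounded. Since $\Phi_a\ge\Phi_0$,

$$G_a(\mu_k,\nu_k)\le G_0(\mu_k,\nu_k)+CaD=o(D).$$

Suppose that $d_2(\zeta_{k-1},\mu_k)=o(\sqrt D)$, as is the case for $k=1$. Lemma A.1(b) and (7) give $d_2(\zeta_k,\nu_k)=o(\sqrt D)$, and Step 2 continues the induction. Consequently

$$m(\zeta_k)-m(\zeta_{k-1})=m(\nu_k)-m(\mu_k)+o(1)=\sigma_k^2-t_k^2+o(1)=2-u_k^2+o(1).\qquad∎$$

*Proof of Theorem 3.2(b).* For $u\in\mathcal U_K^\circ$, apply Lemma A.3 with $a=0$ and use (8). The set $\mathcal U_K^\circ$ is dense in $\mathcal U_K$: multiply the positive entries by a number slightly below one, and replace the trailing zeros by a small, rapidly decreasing positive sequence. ∎

### A.3 Trajectories that look Gaussian

**Lemma A.4 (An average of trajectories can be imitated by a trajectory).** *Fix $K$, $B$ and $\varepsilon\in(0,1)$. The following holds for all $R\ge R_0(K,B,\varepsilon)$, all $D\ge1$ and all $a\in[0,1/K]$.*

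*Let $(c,\zeta_0)$ be a random pair, where the point $c$ has density at most $B\gamma_R$ and $\zeta_0$ is a finite Gaussian mixture satisfying (10). Let $\xi_0$ be the translate of $\zeta_0$ by $c$. Suppose that the averages $\bar\xi_k=\mathbb E\,\mathsf J_a^k\xi_0$ are even. Then there is a random even finite Gaussian mixture $\rho_0$ such that:*

*(a) always $\big|\|\rho_0\|_p^p-\|\bar\xi_0\|_p^p\big|\le\varepsilon(DR)^{p/2}$ for $p=2,4$;*

*(b) for $N\le R^{D/9}$, the joint law of $N$ samples from each of $\mathsf J_a^k\rho_0$, $0\le k\le K$, averaged over $\rho_0$, is within total variation $\varepsilon$ of $\bigotimes_k\bar\xi_k^{\otimes N}$.*

*Proof.* All limits are as $R\to\infty$, uniformly in $D$. Set

$$M=\lceil R^{0.23D}\rceil,\qquad\Lambda^2=DR^{1/20},\qquad q=DR^{1/40}.$$

Draw $M$ independent copies of $(c,\zeta_0)$ and add their reflections through the origin. Let $\tilde\rho_k$ be the uniform mixture of the $2M$ resulting measures $\mathsf J_a^k\xi_0$. Put $\rho_0=\tilde\rho_0$ and $\rho_k=\mathsf J_a^k\rho_0$.

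*The good event.* Let $\Omega$ be the event that (a) holds and the $2M$ centers are pairwise at distance at least $\Lambda$. Since $\|\bar\xi_0\|_8\le C\sqrt{DR}$, Chebyshev's inequality shows that (a) fails with probability at most $C/(M\varepsilon^2)$. A ball of radius $\Lambda$ has volume at most $(2\pi e\Lambda^2/D)^{D/2}$. So separation fails with probability at most

$$CM^2\Big(\frac{e\Lambda^2}{DR}\Big)^{D/2}\le C\big(\sqrt e\,R^{-0.015}\big)^D.$$

Thus $\mathbb P(\Omega^c)\to0$.

*On $\Omega$, the mixture is almost a trajectory.* By Lemma A.1(d), at time $k$ each component is the translate of its $\zeta_k=\mathsf J_a^k\zeta_0$ by $\lambda^kc$, and $\lambda^k\ge1/3$. Decoding by the nearest center therefore errs with probability at most

$$\max\zeta_k\big(|x|\ge\Lambda/6\big)\le\big(C\sqrt{D+q}/\Lambda\big)^q\le e^{-q}.$$

Here we used (10), Lemma A.1(c) and Markov's inequality. Fano's inequality and Lemma A.2 give $G_a(\tilde\rho_{k-1},\tilde\rho_k)\le e^{-q/2}$.

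By (a) and (8), $m(\rho_k)$ and $m(\tilde\rho_k)$ are at most $CR$. Put $\Gamma_0=0$ and $\Gamma_k=G_a(\rho_{k-1},\tilde\rho_k)$. Lemma A.1(b) and (7) imply

$$\Gamma_k\le e^{-q/2}+C\sqrt{DR\,\Gamma_{k-1}}.$$

Since $q/\log(DR)\to\infty$, induction gives $\Gamma_k\le\exp(-q/3^k)$. By Lemma A.1(a), $\mathrm{TV}(\rho_k,\tilde\rho_k)\le R^{-D}$ for all $k\le K$.

*Samples do not reveal the mixture.* Let $n=(K+1)N$. Each sample from $\tilde\rho_k$ uses one of the $M$ copies and a random sign. With probability at least $1-n^2/M$, no copy is used twice. Given this, and averaging over the copies, the samples are independent with laws $\bar\xi_k$.

Finally, condition the copies on $\Omega$ and replace $\tilde\rho_k$ by $\rho_k$. The total variation distance in (b) is at most

$$n^2/M+\mathbb P(\Omega^c)+nR^{-D}.$$

This tends to zero because $2/9<0.23$. ∎

*Proof of Theorem 3.3.* Work in reduced units, with $a=\tau\alpha$, $\lambda=1/(1+a)$ and $R=v/(\tau\beta)$. Limits are as $D\to\infty$, uniformly over $\tau\le D^{-4}$. In particular $a\to0$ and $D\le CR^{1/4}$. Define $b_k$ by

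$$\lambda^{2k}(R+b_k)=v_k/(\tau\beta).$$

Then $b_0=0$ and $b_k-b_{k-1}\to2-u_k^2$.

*Step 1: the building blocks.* Choose $u^0,\dots,u^K\in\mathcal U_K^\circ$ such that the vectors $((u_k^j)^2)_{k=1}^K$ form a nondegenerate simplex with barycenter $(u_k^2)_{k=1}^K$. Let $\zeta_k^j$ be the trajectory that Lemma A.3 provides for $u^j$.

Let $\eta_{kj}$ be the law of $\lambda^{-k}QY$, where $Y\sim\zeta_k^j$ and $Q$ is an independent uniform orthogonal matrix. We will find nonnegative radial functions $g_0,\dots,g_K$ with total integral one such that

$$\sum_jg_j\le C\gamma_R,\qquad\Big\|\sum_jg_j*\eta_{kj}-\gamma_{R+b_k}\Big\|_{L^1}\le R^{-D/2}\quad(0\le k\le K). \tag{11}$$

*Step 2: solving near zero frequency.* By rotation invariance, the Fourier transform of $\eta_{kj}$ is $\Psi_{kj}(-|\omega|^2)$, where

$$\Psi_{kj}(z)=\sum_{l\ge0}\frac{\int|x|^{2l}\,d\eta_{kj}}{2^l\,l!\,\prod_{i<l}(D+2i)}\,z^l=1+\tfrac12m(\eta_{kj})z+\cdots.$$

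By (10) and Lemma A.1(c), the numerator is at most $C^l(D+2l)^l$. Also $D+2i\ge(i+1)(D+2l)/(3l)$ for $0\le i<l$, so the product is at least $((D+2l)/(3e))^l$. Thus the $l$-th coefficient of $\Psi_{kj}$ is at most $C^l/l!$, uniformly in $D$.

Consider the linear system

$$\sum_{j=0}^K\Psi_{kj}(z)\,q_j(z)=e^{b_kz/2},\qquad k=0,\dots,K. \tag{12}$$

Keep equation $0$. Replace each equation $k\ge1$ by the difference of equations $k$ and $k-1$, divided by $z/2$. The new coefficients and right sides are entire and uniformly bounded on the unit disc. At $z=0$ the new system reads

$$\sum_jq_j(0)=1,\qquad\sum_j\big[m(\eta_{kj})-m(\eta_{k-1,j})\big]q_j(0)=b_k-b_{k-1}.$$

The brackets converge to $2-(u_k^j)^2$. By the choice of simplex, the limiting matrix is invertible and $q_j(0)\to1/(K+1)$.

By Cauchy's estimates, the new matrix has a uniformly bounded inverse on a disc whose radius does not depend on $D$ or $\tau$. So (12) has a holomorphic solution $q_j(z)=\sum_lq_{jl}z^l$ near zero, with real coefficients satisfying $|q_{jl}|\le C^{l+1}$. Define

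$$\tilde g_j=\sum_{l=0}^Dq_{jl}\,\Delta^l\gamma_R.$$

These functions are radial and have total integral one.

*Step 3: the error.* For $Z\sim\gamma_1$, the Hermite representation of Gaussian derivatives gives

$$\frac{\Delta^l\gamma_R(x)}{\gamma_R(x)}=R^{-l}\,\mathbb E\Big(\sum_{n=1}^D\big(x_n/\sqrt R+\mathrm iZ_n\big)^2\Big)^l.$$

The expectation has modulus at most $\mathbb E(|x|^2/R+|Z|^2)^l$. Bounds on chi-squared moments yield

$$\Big|\frac{\Delta^l\gamma_R}{\gamma_R}(x)\Big|\le\Big(\frac{|x|^2/R+D+2l}R\Big)^l,\qquad \|\Delta^l\gamma_R\|_{L^1}\le\Big\|\frac{\Delta^l\gamma_R}{\gamma_R}\Big\|_{L^2(\gamma_R)}\le\Big(\frac{2D+4l}R\Big)^l. \tag{13}$$

Expand the entire function

$$\sum_j\Psi_{kj}(z)\sum_{l\le D}q_{jl}z^l-e^{b_kz/2}=\sum_le_{kl}z^l.$$

By (12), $e_{kl}=0$ for $l\le D$. The coefficient bounds give $|e_{kl}|\le C^l/(l-D)!$ for $l>D$. Using (13) and $l^l\le e^ll!\le(2e)^lD!\,(l-D)!$, we obtain

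$$\sum_{l>D}|e_{kl}|\,\|\Delta^l\gamma_R\|_{L^1}\le D!\sum_{l>D}(C/R)^l\le(CD/R)^D.$$

So the series $\sum_le_{kl}\Delta^l\gamma_R$ converges in $L^1$. Taking Fourier transforms identifies its sum as $\sum_j\tilde g_j*\eta_{kj}-\gamma_{R+b_k}$.

*Step 4: positivity.* On the ball $|x|^2\le R^{3/2}$, the first bound in (13) gives $\tilde g_j/\gamma_R=q_j(0)+O(R^{-1/2})$. This is positive and bounded.

The second bound gives $\|\tilde g_j/\gamma_R\|_{L^2(\gamma_R)}\le C$. The complement of the ball has $\gamma_R$-measure at most $2^{D/2}e^{-\sqrt R/4}$. By Cauchy–Schwarz and $D\le CR^{1/4}$, the $L^1$ norm of $\tilde g_j$ outside the ball is at most $R^{-D}$.

Restrict the $\tilde g_j$ to the ball and divide them by their total integral. The resulting functions $g_j$ satisfy (11), since $(CD/R)^D+CR^{-D}\le R^{-D/2}$.

*Step 5: conclusion.* Draw $(j,c)$ with density $g_j(c)$, and let $\zeta_0$ be the image of $\zeta_0^j$ under an independent uniform orthogonal matrix. By Lemma A.1(d), the average $\bar\xi_k$ in Lemma A.4 is the image of $\sum_jg_j*\eta_{kj}$ under $x\mapsto\lambda^kx$. It is even, and by (11) it is within total variation $R^{-D/2}$ of $\gamma_{v_k/(\tau\beta)}$.

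Apply Lemma A.4 with a sufficiently small tolerance and return to the original units. We have $\tau^{-D/10}\le R^{D/9}$ and $(K+1)NR^{-D/2}\to0$. This proves the total variation claim.

Closeness in total variation and the bound on eighth moments show that, in the original units, $\bar\xi_0$ has second moment $D(v+o(1))$ and fourth moment at most $D^2(3v^2+o(1))$. Since $v>1$ and $3v^2<4$, Lemma A.4(a) gives $\rho_0\in\mathcal A_D$. ∎

### A.4 Proof of Theorem 3.1

*Upper bound above the threshold.* By Lemma A.1(c), $\|\rho_k\|_4\le C\sqrt D$ in the original units. The empirical version $\hat m_k$ of $m_k$ therefore has variance at most $C/N$. Put $\delta=(m_K-m_{K-1})/(2\tau)$. By Chebyshev's inequality, $C\tau^{-2}$ samples estimate both $\delta$ and $m_K$ to any fixed accuracy with probability $2/3$.

In the diffusion problem, (5) and Theorem 3.2(a) give $\delta\le\beta\le r_K\delta$, and in particular $\delta\ge1/2$. This proves (i) for $N_{\rm diff}$.

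In the potential problem, they give

$$\alpha=\frac{1-\delta-u_K^2/2}{m_K},\qquad0\le u_K^2/2\le\ell_K+o(1),\qquad m_K\ge1-C\tau,\qquad|\delta|\le C.$$

Thus $\alpha$ lies in an interval of length $\ell_K+o(1)$ with right endpoint $(1-\delta)/m_K$. This proves (i) for $N_{\rm pot}$.

*Upper bound below the threshold.* Put $w=d_2(\rho_0,\rho_1)/\sqrt{\tau D}$, which is bounded by Theorem 3.2(a). Identity (5) reads

$$2\beta-2\alpha m_1=(m_1-m_0)/\tau+w^2.$$

For $D\ge5$, the empirical measure of $N$ samples satisfies $\mathbb E\,d_2(\hat\rho,\rho)\le C\|\rho\|_4N^{-1/D}$ with an absolute constant (Lei, 2020, Theorem 3.1). The plug-in estimator of $w$ thus has mean error at most $CN^{-1/D}/\sqrt\tau$. With $(C/\tau)^{D/2}$ samples and $C$ large, both $m_1$ and the right side are estimated to any fixed accuracy. This proves the upper bound in (ii) for both problems, whenever $D\ge5$ and $\tau\le1/C$.

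*Two compatible profiles.* For $0<\theta<1$, put $u_k'=\theta/s_k$. Then $u'\in\mathcal U_K^\circ$, because $(1/s_k)_k$ satisfies (6) with equality. Suppose that $u$ satisfies

$$0<u_k\le u_k',\qquad u_k^2-u_{k+1}^2\ge(u_k')^2-(u_{k+1}')^2. \tag{14}$$

Dividing the second inequality by $u_k+u_{k+1}\le u_k'+u_{k+1}'$ gives

$$u_k-u_{k+1}\ge u_k'-u_{k+1}'>u_k'(u_{k+1}')^2\ge u_ku_{k+1}^2.$$

Hence $u\in\mathcal U_K^\circ$ as well.

For the diffusion problem, choose $r'\in(r,r_K)$ and define $u$ by

$$2-u_k^2=r'\big(2-(u_k')^2\big).$$

If $\theta$ is close to one, the definition of $r_K$ makes every $u_k^2$ positive, and (14) holds. The choices $(\beta=1,\,u)$ and $(\beta=r',\,u')$ give the same variances $v_k$ in Theorem 3.3.

For the potential problem, choose $\ell'\in(\ell,\ell_K)$ and define

$$u_k^2=(u_k')^2-2\ell'v.$$

If $\theta$ and $v$ are close to one, then (14) holds. The choices $(\alpha=\ell',\,u)$ and $(\alpha=0,\,u')$ again give the same variances.

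*Lower bound.* In either problem, apply Theorem 3.3 to both choices with $\varepsilon=1/10$. For $N\le\tau^{-D/10}$, the two averaged laws of the data are within total variation $1/5$ of each other. No allowed output interval contains both parameter values. A valid estimator would therefore yield an event with probability at least $2/3$ under one law and at most $1/3$ under the other. This is impossible.

*Two snapshots.* If $K=1$ and $\alpha=0$, Steps 1–4 in the proof of Theorem 3.3 are unnecessary. Put $t=1/u_1-u_1$, and take $\zeta_0=\gamma_{t^2}$ and $c\sim\gamma_{R-t^2}$. By Lemma A.1(d), $\bar\xi_0=\gamma_R$ and $\bar\xi_1=\gamma_{R+2-u_1^2}$ exactly. Lemma A.4 requires only that $R-t^2$ exceed a constant. The lower bound on $N_{\rm diff}(r)$ therefore holds for all $\tau\le1/C$. ∎

### A.5 The numerical instance in §3.4

In reduced units, $\rho_0$ is uniform on $M$ independent points $c_i\sim\gamma_R$, with $R=100$. By Lemmas A.1 and A.2,

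$$\mathrm{TV}(\mathsf J_0\rho_0,\ \rho_0*\gamma_1)^2\le H(I|Y),$$

where $I$ is uniform and $Y=c_I+Z$ with $Z\sim\gamma_1$. Use $\log(1+x)\le\sqrt x$ and subadditivity of the square root. Averaging over the points gives

$$\mathbb E\,H(I|Y)=\mathbb E\log\Big(1+\sum_{j\ne I}\frac{\gamma_1(Y-c_j)}{\gamma_1(Y-c_I)}\Big)\le M\,\mathbb E\,e^{-|c_1-c_2|^2/8}=M(1+R/2)^{-D/2}.$$

Draw $N$ samples from each of $\rho_0$ and $\rho_0*\gamma_1$. Some index repeats with probability at most $2N^2/M$. Otherwise the samples are independent with laws $\gamma_R$ and $\gamma_{R+1}$. The total variation distance in question is therefore at most

$$2N^2/M+N\sqrt M\,(1+R/2)^{-D/4}.$$

For $D=100$, $M=10^{42}$ and $N=10^{20}$, this equals $0.02+10^{41}\cdot51^{-25}<0.05$. ∎
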